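# Global Newton and CG Iteration Bounds for a Penalty Method for Correlation Matrix Problems with Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Summary

We consider the penalized nearest correlation matrix problem

$$
\begin{array}{ll}
\min & \frac12\|H\circ(X-G)\|_F^2+\rho\Big(\sum_{\mathcal B_e}|X_{ij}-e_{ij}|+\sum_{\mathcal B_l}(l_{ij}-X_{ij})_++\sum_{\mathcal B_u}(X_{ij}-u_{ij})_+\Big)\\
\text{s.t.} & X_{ii}=1,\ i=1,\dots,n,\qquad X\in\mathcal S^n_+ .
\end{array}\tag{1}
$$

Chen solved (1) by a majorization method whose inner problems are treated by a semismooth Newton-CG method. The main theorem of that work states that the inner iterates converge quadratically if constraint nondegeneracy holds at the solution. It does not say when this hypothesis holds, when the quadratic phase begins, or how much CG work this phase requires.

Under the same hypothesis, we give an explicit radius of quadratic convergence and bound the time needed to reach it. We also show that, in exact arithmetic, the total number of CG iterations in the quadratic phase grows at most like $\sqrt{\log(1/\varepsilon)}$, with a coefficient given by the trace of the inverse generalized Hessian.

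We then replace the hypothesis by a condition on the data. Suppose that the weights are positive, and that the off-diagonal entries of $G$ and the prescribed values are independent, with densities on $[-1,1]$ of total variation at most $\phi$. The unit diagonal is exact, the constraint pattern is arbitrary, and the prescribed constraints may be infeasible. With probability $1-\delta$, the unchanged Newton-CG method solves an inner problem with a fixed centre to accuracy $\varepsilon$ in

$$\mathrm{poly}(n,\phi,1/\delta)+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

iterations from the origin. After an accelerated warm start, the total number of gradient evaluations and CG iterations is $\tilde O(\sqrt{n^3\phi/\delta}\,)(1+\sqrt{\log(1/\varepsilon)}\,)$. A polynomial bound also holds for a whole run of an inexact majorization method. All constants depend polynomially on $\rho$, the weights and the majorization parameters.

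# Chapter 1. Introduction

The nearest correlation matrix problem, studied by Higham [16], asks for a minimizer of $\frac12\|H\circ(X-G)\|_F^2$ over

$$\mathcal C=\{X\in\mathcal S^n_+:\operatorname{diag}X=\mathbf 1\},\qquad n\ge2 .$$

For equal weights, Qi and Sun [21] proved that a semismooth Newton method for the dual problem converges quadratically. Prescribed entries and bounds were added in [22, 15]. Since such constraints may be inconsistent, Chen [9] penalized them, which gives (1).

We write (1) in a shorter form. There are $N=n(n-1)/2$ pairs $p=(i,j)$ with $i<j$, and $x\in\mathbb R^N$ lists the corresponding entries of $X$. Number the prescribed constraints $a=1,\dots,m$. Constraint $a$ concerns a pair $p(a)$, and each pair carries $m_p\le2$ constraints. Put $(\mathcal Bx)_a=\pm x_{p(a)}$, with the minus sign for lower bounds, and let $b_a$ be $e_{ij}$, $-l_{ij}$ or $u_{ij}$ accordingly. Let $I_a=[-\rho,\rho]$ for an equality and $I_a=[0,\rho]$ for an inequality, and put $\pi_a(t)=\max_{\xi\in I_a}\xi t$. Then (1) reads

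$$\min_{X\in\mathcal C}\ \tfrac12\|H\circ(X-G)\|_F^2+\sum_a\pi_a\big((\mathcal Bx-b)_a\big).\tag{1.1}$$

Chen proved that constraint nondegeneracy of an inner problem is equivalent to positive definiteness of a generalized Hessian [9, Theorem 4.3.2], and that it implies quadratic convergence [9, Theorem 4.3.3]. Nondegeneracy is automatic for positive definite partial matrices on chordal patterns [20], and it is generic in semidefinite programming [1]; see also [8]. These statements are qualitative.

Later work has mainly weakened the regularity assumption. It uses error bounds with smoothness on an active manifold [17], a correction step [14], or regularity along a stratum [4]. Degenerate polyhedral projections are treated in [12]. A higher-order interior-point method without strict complementarity is given in [18], under a predictor regularity condition. In these results the fast phase starts in a neighbourhood that depends on the instance. Global bounds of order $\log(1/\varepsilon)$ are known for a path-following smoothing Newton method [11].

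A different line of work is smoothed analysis [24]. Probabilistic linear rates are known for first-order methods on matrix games [2] and linear programs [27], and the preprints [10, 28] take a probabilistic view of continuous and semidefinite optimization. We know of no earlier result that bounds the entry time and the CG work of a semismooth Newton method on a semidefinite problem in such a model.

We prove three results.

1. Theorem 3.2.1 strengthens [9, Theorem 4.3.3] under the same hypothesis. It bounds the Newton iterations from any starting point and the CG iterations of the quadratic phase.
2. Theorem 4.4.1 removes the hypothesis for randomly perturbed data with positive weights, for an inner problem with a fixed centre. The main ingredients are a bound of order $n^2+nm\phi$ on the expected trace of the inverse Hessian, and an eigenvalue gap that holds although the diagonal is not perturbed.
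3. Theorem 5.2.1 treats, in the same model, the dependent sequence of inner problems generated by an inexact majorization method.

Several of our tools have a history. Lemma 2.2.1(i) is an explicit form of the strong semismoothness theorem of [25]. Placing roots of the CG polynomial at small eigenvalues is due to [3], and the resulting superlinear behaviour is studied in [6]. The change of variables from data to solutions follows [24], the one-variable gap estimates follow [7], and counting eigenvalues by a shift follows [26].

Norms are Euclidean or Frobenius unless marked otherwise, $\Pi$ is the projection onto $\mathcal S^n_+$, and arithmetic is exact. The operator $\mathcal AX=(\operatorname{diag}X,\mathcal Bx)$ has norm at most one.

## 1.1 Outline

Chapter 2 collects preliminaries. Chapter 3 analyzes the Newton-CG method for fixed data, and Chapter 4 treats perturbed data. Chapter 5 concerns the outer iteration, and Chapter 6 concludes.

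# Chapter 2. Preliminaries

## 2.1 The inner problem and its dual

Fix $\alpha\ge\max H_{ij}^2$ and $\beta>0$, and put $\tau=\rho\beta$. For a *centre* $\hat X\in\mathcal C$, let $\hat y=\mathcal B\hat x-b$. The inner problem of [9] is

$$\min\{g(X,y):\ \mathcal AX=(\mathbf 1,b+y),\ X\succeq0\},\tag{2.1}$$

where, up to a constant,

$$g(X,y)=\langle H\circ H\circ(\hat X-G),X\rangle+\frac\alpha2\|X-\hat X\|^2+\sum_a\pi_a(y_a)+\frac\tau2\|y-\hat y\|^2 .$$

Its dual is the minimization over $z=(z_1,z_2)\in\mathbb R^n\times\mathbb R^m$ of

$$E(z)=\max_{X\succeq0,\,y}\ \{\langle z,\mathcal AX-(\mathbf 1,b+y)\rangle-g(X,y)\}.\tag{2.2}$$

The Slater condition holds with $X=I$. Hence $E$ has a minimizer $\bar z$, and $-E(\bar z)$ is the optimal value of (2.1). Define

$$Z(z)=\hat X+\alpha^{-1}\big(\mathcal A^*z-H\circ H\circ(\hat X-G)\big),\qquad \zeta(z)=\tau\hat y-z_2 .$$

The maximum in (2.2) is attained at $X(z)=\Pi(Z(z))$ and $y_a(z)=(\zeta_a-\Pi_{I_a}(\zeta_a))/\tau$. The matrix $S(z)=\alpha(X(z)-Z(z))$ satisfies $S(z)\succeq0$ and $S(z)X(z)=0$. Moreover,

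$$\nabla E(z)=\mathcal AX(z)-(\mathbf 1,b+y(z))$$

is Lipschitz with constant $L=1/\alpha+1/\tau$. The set $\hat\partial^2E(z)$ consists of the matrices

$$V=\alpha^{-1}\mathcal AU\mathcal A^*+\tau^{-1}\operatorname{Diag}(0,\chi),\qquad U\in\partial\Pi(Z(z)).\tag{2.3}$$

Here $\chi_a=1$ if $\zeta_a\notin I_a$, $\chi_a=0$ if $\zeta_a$ is interior to $I_a$, and $\chi_a\in[0,1]$ otherwise. Thus $0\preceq V\preceq LI$.

## 2.2 The metric projection operator

Let

$$\omega(s,t)=\int_0^1\mathbb 1[\theta s+(1-\theta)t>0]\,d\theta .$$

This is the first divided difference of $t_+$, with $\omega(0,0)=0$, and it is nondecreasing in both arguments. If $Z$ has eigenvalues $\lambda_i$, let $\Omega(Z)$ be the operator that multiplies the $(i,j)$ entry in an eigenbasis of $Z$ by $\omega(\lambda_i,\lambda_j)$. The projection $\Pi$ is differentiable exactly at nonsingular $Z$, where $\Pi'(Z)=\Omega(Z)$.

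**Lemma 2.2.1.** Suppose that every nonzero eigenvalue of $\bar Z$ has modulus at least $\gamma>0$. For all $Z\in\mathcal S^n$ and $U\in\partial\Pi(Z)$:

i) $\|\Pi(Z)-\Pi(\bar Z)-U(Z-\bar Z)\|\le(4/\gamma)\|Z-\bar Z\|^2$;

ii) $U\succeq\frac12\Omega(\bar Z)-(\sqrt n/\gamma)\|Z-\bar Z\|\,I$.

*Proof.* Both inequalities are preserved by limits and convex combinations. We may therefore take $Z$ nonsingular and $U=\Omega(Z)$. Let $(\lambda_i,v_i)$ and $(\bar\lambda_k,\bar v_k)$ be orthonormal eigenpairs of $Z$ and $\bar Z$. Put $o_{ik}=\langle v_i,\bar v_k\rangle$ and $\Gamma_{ik}=|\lambda_i-\bar\lambda_k||o_{ik}|$. Then $\|\Gamma\|=\|Z-\bar Z\|$.

i) Since $UZ=\Pi(Z)$, the remainder equals $U\bar Z-\Pi(\bar Z)$. Its $(i,j)$ entry in the basis $(v_i)$ is

$$\sum_k\big[\omega(\lambda_i,\lambda_j)\bar\lambda_k+c_{ij}-(\bar\lambda_k)_+\big]o_{ik}o_{jk}$$

for any numbers $c_{ij}$ with $c_{ii}=0$. We choose them so that the bracket has modulus at most $(4/\gamma)|\bar\lambda_k-\lambda_i||\bar\lambda_k-\lambda_j|$.

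If $|\lambda_i|,|\lambda_j|\le\gamma/2$, take $c_{ij}=0$. The bracket is then at most $|\bar\lambda_k|$ in modulus, and the bound follows because $\bar\lambda_k=0$ or $|\bar\lambda_k|\ge\gamma$.

Otherwise, let $\omega(\lambda_i,\lambda_j)t+c_{ij}$ interpolate $t_+$ at $\lambda_i,\lambda_j$, using the tangent if they coincide. The second divided difference of $t_+$ at $\lambda_i,\lambda_j,\bar\lambda_k$ vanishes unless these points include both signs. In that case it is at most the inverse of their spread, hence at most $2/\gamma$.

The remainder is therefore bounded entrywise by $(4/\gamma)\Gamma\Gamma^T$, which proves i).

ii) Let

$$\tilde\omega(s,t)=\int_0^1\min\{1,(\theta s+(1-\theta)t)_+/\gamma\}\,d\theta,$$

and define $\tilde\Omega$ accordingly. Then $\tilde\omega\le\omega$ everywhere. On pairs of eigenvalues of $\bar Z$ we have $\tilde\omega\ge\omega/2$: the only case in which they differ is $s\ge\gamma$, $t\le0$ or its mirror image, where $\tilde\omega=(s-\gamma/2)/(s-t)$.

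The function $\tilde\omega$ is $1/(2\gamma)$-Lipschitz in each argument. Between the orthonormal bases $(v_iv_j^T)$ and $(\bar v_k\bar v_l^T)$ of $\mathbb R^{n\times n}$, the entries of $\tilde\Omega(Z)-\tilde\Omega(\bar Z)$ therefore have modulus at most $(\Gamma_{ik}|o_{jl}|+|o_{ik}|\Gamma_{jl})/(2\gamma)$. Its Hilbert–Schmidt norm is at most $\sqrt n\|\Gamma\|/\gamma$, and ii) follows. □

## 2.3 The conjugate gradient method

**Lemma 2.3.1.** Let $0\prec V\preceq LI$, $T\ge L\operatorname{tr}V^{-1}$ and $\eta\in(0,1)$, and put $j=\lceil\log(\sqrt T/\eta)\rceil$. Then CG, started at zero, reduces the residual norm by the factor $\eta$ within $3\sqrt{Tj}$ iterations.

*Proof.* Scale so that $L=1$, and let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues. We have $M\le T$. If $j\ge M$, finite termination proves the claim, so assume $j<M$.

The condition number of $V$ is at most $T$. By the optimality of CG in the energy norm, it suffices to find a polynomial $P$ of degree at most $3\sqrt{Tj}$ with $P(0)=1$ and $|P(\lambda_i)|\le\exp(-j)$ for all $i$.

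Let $s=\lceil\sqrt{3T/j}\,\rceil$. The formula $Q(\sin^2\theta)=(\sin s\theta/(s\sin\theta))^2$ defines a polynomial of degree $s-1$, with $Q(0)=1$ and $0\le Q(\lambda)\le1/(s^2\lambda)$ on $(0,1]$. Put

$$P(\lambda)=Q(\lambda)^j\prod_{i\le j}(1-\lambda/\lambda_i).$$

It vanishes at $\lambda_1,\dots,\lambda_j$. For $\lambda\in[\lambda_j,1]$, the arithmetic–geometric mean inequality gives

$$|P(\lambda)|\le\prod_{i\le j}\frac1{s^2\lambda_i}\le\Big(\frac T{js^2}\Big)^j\le3^{-j}.$$

Its degree is $js\le\sqrt{3Tj}+j\le3\sqrt{Tj}$. □

# Chapter 3. The Semismooth Newton-CG Method

## 3.1 Introduction

We recall Algorithm 2 of [9]. Write $g_k=\nabla E(z^k)$.

**Algorithm N (Semismooth Newton-CG Method).**

**Step 0.** Choose $\eta,\sigma\in(0,1)$, $\mu\in(0,1/2)$ and $z^0$. Set $k=0$.

**Step 1.** Choose $V_k\in\hat\partial^2E(z^k)$ and put $\eta_k=\min\{\eta,\|g_k\|\}$. Apply CG or preconditioned CG to $V_kd=-g_k$, and stop when

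$$\|g_k+V_kd^k\|\le\eta_k\|g_k\|.\tag{3.1}$$

The solver may be abandoned if $V_k$ is singular. If (3.1) or $\langle g_k,d^k\rangle\le-\eta_k\|d^k\|^2$ fails, take $d^k=-B_k^{-1}g_k$ with $B_k\succ0$.

**Step 2.** Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with $E(z^k+td^k)-E(z^k)\le\mu t\langle g_k,d^k\rangle$. Set $z^{k+1}=z^k+t_kd^k$, increase $k$ and return to Step 1.

The ranges of $\mu$ and $\sigma$ are printed the other way round in [9]. Those above are the usual ones and contain the values used in its experiments.

Let $\Lambda\ge2$ bound $\alpha$, $1/\alpha$, $\rho$, $\tau$, $1/\tau$, $\|B_k\|$ and $\|B_k^{-1}\|$. From now on, $c$ denotes a constant depending only on $\eta,\mu,\sigma$, and $C$ denotes a number of the form $c\Lambda^c$. Both may change from line to line. In this chapter $G$, $b$ and $H\ge0$ are arbitrary.

## 3.2 Convergence analysis

Put $\Delta_0=E(z^0)-E(\bar z)$. The first lemma needs no regularity.

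**Lemma 3.2.1.** For $\varepsilon\in(0,1]$, at most $C\Delta_0\varepsilon^{-4}$ iterations have $\|g_k\|\ge\varepsilon$.

*Proof.* Both kinds of direction satisfy $-\langle g_k,d^k\rangle\ge\eta_k\|d^k\|^2/C$ and $\|d^k\|\ge\|g_k\|/C$. The test in Step 2 holds whenever

$$t\le\frac{2(1-\mu)|\langle g_k,d^k\rangle|}{L\|d^k\|^2},$$

so $t_k\ge\eta_k/C$. Hence $E$ decreases by at least $\eta_k^2\|g_k\|^2/C$. This is at least $\varepsilon^4/C$ when $\|g_k\|\ge\varepsilon$. □

A bar will denote evaluation at $\bar z$. Let $\bar V$ be given by (2.3) with $U=\Omega(\bar Z)$, and with $\chi_a=1$ if $\bar\zeta_a\notin I_a$ and $\chi_a=0$ otherwise. By [9, Theorem 4.3.2], constraint nondegeneracy holds if and only if $\bar V\succ0$. Assume this, and fix two numbers:

- $T\ge L\operatorname{tr}\bar V^{-1}$, so that $T\ge n+m$ and $\bar V\succeq(L/T)I$;
- $\gamma\in(0,1]$, a lower bound for the moduli of the nonzero eigenvalues of $\bar Z$ and for the nonzero distances from each $\bar\zeta_a$ to the endpoints of $I_a$.

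Strict complementarity is not required. Set

$$R=\gamma/(C_0T^2),\tag{3.2}$$

where $C_0$ is a sufficiently large constant of type $C$.

**Lemma 3.2.2.** Let $h=z-\bar z$ with $\|h\|\le R$, and let $V\in\hat\partial^2E(z)$. Then:

i) $\|\nabla E(z)-Vh\|\le C\|h\|^2/\gamma$;

ii) $V\succeq\bar V/4$;

iii) $\langle\nabla E(z),h\rangle\ge L\|h\|^2/(8T)$;

iv) $|2(E(z)-E(\bar z))-\langle\nabla E(z),h\rangle|\le C\|h\|^3/\gamma$.

The constants in i) and iv) do not depend on $C_0$. Moreover, for every $z$,

$$\|\nabla E(z)\|\ge\frac L{8T}\min\{\|z-\bar z\|,R\}.\tag{3.3}$$

*Proof.* Each $y_a$ is a difference of two scalar positive parts. Thus i) follows from Lemma 2.2.1(i), applied in dimensions $n$ and $1$.

Since $\|\zeta-\bar\zeta\|<\gamma$, we have $\chi_a=1$ whenever $\bar\zeta_a\notin I_a$. Lemma 2.2.1(ii) gives

$$V\succeq\tfrac12\bar V-\frac{\sqrt n\,\|Z(z)-\bar Z\|}{\alpha\gamma}I\succeq\tfrac14\bar V,$$

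because $\sqrt n\le T$. This proves ii). Item iii) follows from i), ii) and (3.2). Inequality (3.3) follows from iii) and the monotonicity of $\nabla E$ along rays from $\bar z$.

For iv), let $\varphi(t)=E(\bar z+th)$. A directional derivative of a Lipschitz map is the image of the direction under an element of its generalized Jacobian [23, Lemma 2.2]. So for almost every $t$ we have $\varphi''(t)=\langle h,V_th\rangle$ with $V_t\in\hat\partial^2E(\bar z+th)$. By i), $|\varphi'(t)-t\varphi''(t)|\le C\|h\|^3/\gamma$. The integral of $\varphi'-t\varphi''$ over $[0,1]$ equals $2(\varphi(1)-\varphi(0))-\varphi'(1)$. □

**Theorem 3.2.1.** Assume constraint nondegeneracy, that is, $\bar V\succ0$. Then $\bar z$ is the only minimizer of $E$. For every $z^0$ and $\varepsilon\in(0,1/4)$, Algorithm N has the following properties.

i) The first index $k_0$ with $\|z^{k_0}-\bar z\|\le R$ satisfies $k_0\le C\Delta_0T^{12}\gamma^{-4}$.

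ii) For $k\ge k_0$, the full Newton step is accepted and

$$\|z^{k+1}-\bar z\|\le\|z^k-\bar z\|^2/(2R).$$

Thus $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further iterations reduce the error to $\varepsilon$.

iii) If unpreconditioned CG is started at zero, then the total number of CG iterations from index $k_0$ until the error is at most $\varepsilon$ is bounded by

$$c\sqrt T\,\big(\sqrt{\log(1/\varepsilon)}+\log(\Lambda T/\gamma)\big).$$

*Proof.* Uniqueness follows from (3.3). For $k<k_0$, (3.3) also gives $\|g_k\|\ge\gamma/(CT^3)$, so i) follows from Lemma 3.2.1.

ii) Let $h=z^k-\bar z$ with $\|h\|\le R$, and drop the index $k$. Since $V\succ0$, the solver reaches (3.1). Its residual has norm at most $\|g\|^2$, and $\|g\|\le LR$ is small. Hence $\|g\|\le2L\|d\|$ and

$$-\langle g,d\rangle\ge\Big(\frac L{4T}-2L\|g\|\Big)\|d\|^2\ge\|g\|\|d\|^2 .$$

So the Newton direction is retained. For $h^+=h+d$, Lemma 3.2.2 gives

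$$\|h^+\|\le\frac{4T}L\big(\|Vh-g\|+\|g\|^2\big)\le\frac{CT}\gamma\|h\|^2\le\frac{\|h\|^2}{2R}.$$

Next use $E(z+d)-E(\bar z)\le L\|h^+\|^2/2$ together with items iii) and iv) of that lemma. We obtain

$$E(z+d)-E(z)-\mu\langle g,d\rangle\le-\Big(\frac12-\mu\Big)\frac L{8T}\|h\|^2+\frac{CT}\gamma\|h\|^3\le0 .$$

Thus $t_k=1$, and induction proves the quadratic estimate. The numbers $a_k=\log(2R/\|z^k-\bar z\|)$ satisfy $a_{k_0}\ge\log2$ and $a_{k+1}\ge2a_k$. Since $2R\le1$, we have $a_k<\log(1/\varepsilon)$ as long as the error exceeds $\varepsilon$. The number $\nu$ of such iterations is therefore at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$.

iii) We have $L\operatorname{tr}V_k^{-1}\le4T$ and $\eta_k=\|g_k\|\ge L\|z^k-\bar z\|/(8T)$. Put $A=\log(\Lambda T/\gamma)$. By Lemma 2.3.1, iteration $k$ uses at most $c\sqrt{T(a_k+A)}$ CG iterations. The doubling of $a_k$ gives $\sum\sqrt{a_k}\le c\sqrt{\log(1/\varepsilon)}$. Finally,

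$$\nu\sqrt A\le\nu^2+A\le c\sqrt{\log(1/\varepsilon)}+A.\qquad\square$$

# Chapter 4. Constraint Nondegeneracy for Perturbed Data

## 4.1 Introduction

We now estimate $T$ and $\gamma$ under the following assumption.

**Assumption 4.1.1.** The constraint pattern, $H$, $\alpha$, $\beta$ and $\rho$ are deterministic. We have $G_{ii}=1$ and $H_{ij}^2\ge1/\Lambda$ for $i\ne j$. The variables $G_{ij}$ ($i<j$) and $b_a$ are independent. Each has a density that vanishes outside $[-1,1]$ and has total variation at most $\phi$ on $\mathbb R$.

Each density is then bounded by $\phi/2$, and $\phi\ge1$. For example, each datum may be uniform on an arbitrary subinterval of length $2/\phi$.

**Lemma 4.1.1.** For any centre, $\|\nabla E(z)\|\le1/2$ implies $S_{ii}(z)\le Cn$ and $\|z\|\le Cn^{3/2}$.

*Proof.* The diagonal of $X(z)$ lies in $[1/2,3/2]$. So the entries of $X(z)$, $y(z)$, $\zeta(z)$ and $z_2$ are bounded by $C$, and so are the off-diagonal entries of $S(z)$. The identity $S_{ii}X_{ii}=-\sum_{j\ne i}S_{ij}X_{ij}$ bounds $S_{ii}$ by $Cn$. The definition of $S(z)$ then bounds each entry of $z_1$ by $Cn$. □

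We treat two kinds of centre together:

- **(I)** $\hat X\in\mathcal C$ is deterministic;
- **(II)** $\hat X=X^*$, the unique solution of (1.1).

Consider the problem

$$v(b)=\min_{X\in\mathcal C}\ \sum_p\Big(\frac{q_p}2x_p^2-c_px_p\Big)+\sum_a\pi_a(y_a),\qquad y=\mathcal Bx-b.\tag{4.1}$$

In case (I), take $q_p=2\alpha+\tau m_p$ and $c_p=2H_p^2G_p+(q_p-2H_p^2)\hat x_p$. Then (4.1) is (2.1). In case (II), take $q_p=2H_p^2$ and $c_p=2H_p^2G_p$. Then (4.1) is (1.1). In both cases $q_p\in[1/C,C]$ is deterministic and $|c_p|\le C$. The variables $c_p,b_a$ are independent, with densities of total variation at most $C\phi$.

The KKT conditions of (4.1) are

$$X\in\mathcal C,\quad S\succeq0,\quad SX=0,\quad\xi_a\in\partial\pi_a(y_a),\quad2S_p=q_px_p-c_p+(\mathcal B^T\xi)_p .\tag{4.2}$$

In both cases, substitution shows that a minimizer $\bar z$ of $E$ gives a solution $(\bar X,\bar S,\bar\xi)$ of (4.2) with

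$$\bar Z=\bar X-\bar S/\alpha,\qquad\bar\zeta=\bar\xi+\tau\bar y .\tag{4.3}$$

The matrix $\bar X$ is unique, and $-\bar\xi$ is a subgradient of the finite convex function $v$. Hence $\bar\xi$ is almost surely unique. So is $\bar S$, because $\bar S\bar X=0$ determines its diagonal from its other entries.

## 4.2 Strict complementarity

We use two elementary facts.

**Lemma 4.2.1.**

i) Let $f$ be a product of densities with total variations $\phi_i$, and let $f^-(w)=\inf\{f(w+h):|h_i|\le s_i\text{ for all }i\}$. Then $\int f^-\ge1-2\sum_is_i\phi_i$.

ii) Let $K,M$ be nonnegative diagonal matrices and let $J\succeq0$. Then $\det(K+MJ)$ is nonnegative and nondecreasing in the entries of $K$ and $M$. It is also nondecreasing in $J$ for the Löwner order.

*Proof.* In one variable, $f(w)-f^-(w)$ is at most the variation of $f$ on $[w-s,w+s]$. Integrate this bound and take products to obtain i). For ii), use the expansion

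$$\det(K+MJ)=\sum_A\det J_{AA}\prod_{i\in A}M_{ii}\prod_{i\notin A}K_{ii}.\qquad\square$$

We also use the area formula [13]: if the data have density $f$ and equal $\Psi(w)$ for a Lipschitz bijection $\Psi$, then $w$ has density $f(\Psi)|\det\Psi'|$. Recall that two densities which dominate a common nonnegative function of integral $1-\epsilon$ define laws at total variation distance at most $\epsilon$.

**Proposition 4.2.1.** Let Assumption 4.1.1 hold, let the centre be of type (I) or (II), and let $\delta\in(0,1)$. Put $\gamma=\delta^2/(Cn^4\phi)$. With probability at least $1-\delta$, all eigenvalues of $\bar Z$ have modulus at least $\gamma$, and each $\bar\zeta_a$ is at distance at least $\gamma$ from both endpoints of $I_a$.

*Proof.* A shift by a multiple of the identity moves eigenvalues through zero, but it changes the diagonal. We therefore first show that a slightly random diagonal hardly changes the law of the rescaled solution.

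In Steps 1 and 2, replace each $\pi_a$ by a smooth convex mollification, whose derivative lies in $I_a$. No estimate will depend on the mollification. Write $\pi'(y)$ for the vector of derivatives. The matrix $\mathcal B^T\operatorname{Diag}(\pi''(y))\mathcal B$ is diagonal, with entries $w_p\ge0$.

For $r\in(0,\infty)^n$, let $P(r)$ be the smoothed problem with the constraint $\operatorname{diag}X=r$. For all $(c,b)$ it has a unique KKT pair $(X,S)$. Put $q_0=\frac12\min q_p$, and let $f$ be the density of $(c,b)$.

*Step 1: changing the diagonal.* Suppose that $|r_i-1|\le s\le1/4$ for all $i$. Put $D=\operatorname{Diag}(\sqrt r)$ and $\theta_p=\sqrt{r_ir_j}$. For the KKT pair of $P(r)$, set

$$X'=D^{-1}XD^{-1}\in\mathcal C,\qquad S'=DSD .$$

Let $\mathcal P$ be the projection onto $\mathcal C$, regarded as a subset of $\mathbb R^N$. The vector $u$ with $u_p=x'_p-2S'_p/q_0$ satisfies $x'=\mathcal P(u)$ and determines $(X',S')$. The KKT conditions say that $(c,b)=\Psi_\theta(u,y)$, where

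$$c_p=q_p\theta_p\mathcal P_p(u)+\frac{q_0}{\theta_p}(u_p-\mathcal P_p(u))+(\mathcal B^T\pi'(y))_p,\qquad b=\mathcal B(\theta\circ\mathcal P(u))-y .$$

The map $\Psi_\theta$ is a Lipschitz bijection of $\mathbb R^{N+m}$. Eliminating the $y$-block gives, almost everywhere,

$$|\det\Psi_\theta'|=\det(K+M\mathcal P'(u)),\qquad K_{pp}=\frac{q_0}{\theta_p},\qquad M_{pp}=\theta_p(q_p+w_p)-\frac{q_0}{\theta_p}.$$

Here $\mathcal P'(u)$ is symmetric and positive semidefinite. Since $q_p\ge2q_0$, every entry of $K$ and $M$ is at least $1-4s$ times its value at $\theta=\mathbf 1$. Lemma 4.2.1(ii) yields $|\det\Psi_\theta'|\ge(1-4s)^N|\det\Psi_{\mathbf 1}'|$.

Where $f(\Psi_{\mathbf 1})>0$, the entries of $u-\mathcal P(u)$ are bounded by $C$. There we have $\|\Psi_\theta-\Psi_{\mathbf 1}\|_\infty\le Cs$. The densities of $(u,y)$ under $P(r)$ and $P(\mathbf 1)$ therefore both dominate

$$(1-4s)^Nf^-(\Psi_{\mathbf 1})|\det\Psi'_{\mathbf 1}|,$$

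where $f^-$ is formed with radii $Cs$. By Lemma 4.2.1(i), the two laws of $(X',S')$ are at total variation distance at most $Cn^2\phi s$.

*Step 2: shifting the spectrum.* Now let $r$ be uniform on $[1-s,1+s]^n$ and independent of the data. Put $Y=X-2S/q_0$. The KKT conditions say that $(c,r,b)=\Phi(Y,y)$, where

$$c_p=q_p\Pi(Y)_p+q_0(Y-\Pi(Y))_p+(\mathcal B^T\pi'(y))_p,\qquad r=\operatorname{diag}\Pi(Y),\qquad b=\mathcal B(\Pi(Y)_p)_p-y .$$

This is a Lipschitz bijection from $\{\operatorname{diag}\Pi(Y)>0\}\times\mathbb R^m$ onto $\mathbb R^N\times(0,\infty)^n\times\mathbb R^m$. Its Jacobian has modulus $\det(K+M\Omega(Y))$, where $K$ and $M$ are diagonal in the orthonormal entry basis of $\mathcal S^n$. Their entries are $q_0$ and $q_p+w_p-q_0$ at off-diagonal positions, and $0$ and $1$ at diagonal positions.

For $t>0$, the monotonicity of $\omega$ gives $\Omega(Y+tI)\succeq\Omega(Y)$. So the Jacobian does not decrease under $Y\mapsto Y+tI$. Also $0\preceq\Pi(Y+tI)-\Pi(Y)\preceq tI$. Hence this shift preserves the domain of $\Phi$ and changes each coordinate of $\Phi$ by at most $Ct$.

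The density of each $r_i$ has total variation $1/s$. As in Step 1, Lemma 4.2.1 shows that the laws of $Y$ and $Y-tI$ are at distance at most $C(n^2\phi+n/s)t$. Let $n_+$ count positive eigenvalues. Then

$$\Pr[Y\text{ has an eigenvalue in }(-t,t]]\le\mathbb E[n_+(Y+tI)-n_+(Y-tI)]\le C(n^3\phi+n^2/s)t .$$

Outside this event, $X+2S/q_0\succeq tI$. The congruences by $D^{\pm1}$ preserve ranks and change nonzero eigenvalues by at most a factor two. Since $X'S'=0$, we obtain $X'+S'\succeq(t/C)I$.

Choose $s=\delta/(Cn^2\phi)$ and $t=\delta s/(Cn^2)$, and average Step 1 over $r$. With probability at least $1-\delta/2$, the KKT pair of $P(\mathbf 1)$ satisfies

$$X+S\succeq\frac{\delta^2}{Cn^4\phi}I.\tag{4.4}$$

*Step 3: removing the mollification.* As the mollification vanishes, the KKT triples stay bounded and their cluster points satisfy (4.2). By almost sure uniqueness they converge to $(\bar X,\bar S,\bar\xi)$. Condition (4.4) is closed, so it holds in the limit with probability at least $1-\delta/2$. By (4.3), this proves the assertion on $\bar Z$.

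*Step 4: the scalar conditions.* Fix $a$, and condition on all data except $b_a$. If $\bar y_a>0$, then $\bar X$ also solves the problem in which $\pi_a$ is replaced by its right linear piece. That solution does not depend on $b_a$. The case $\bar y_a<0$ is the same with the left piece. Hence

$$\Pr[0<|\bar y_a|<t]\le\phi t .$$

Next condition on all data except $c_p$, where $p=p(a)$. For all $c_p$ giving $\bar y_a=0$, the solution $\bar X$ is the same, because $x_p$ is then fixed. The values of $\mathcal B_{ap}\xi_a-c_p$ for which the remaining conditions in (4.2) can be met form an interval $\mathcal J$ independent of $c_p$. The possible multipliers $\xi_a$ form the set $I_a\cap\mathcal B_{ap}(\mathcal J+c_p)$.

If $\mathcal J$ has positive length, this set is a singleton for at most two values of $c_p$. By almost sure uniqueness, this case contributes probability zero. If $\mathcal J$ is a point, then $\bar\xi_a=\pm c_p+\text{const}$. Therefore

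$$\Pr[\bar y_a=0\text{ and }\bar\xi_a\text{ is within }t\text{ of an endpoint of }I_a]\le C\phi t .$$

Take $t=\delta/(Cn^2\phi)$, sum over $a$, and use (4.3). □

Letting $\delta\downarrow0$ shows that, almost surely, $\nabla E$ is differentiable at $\bar z$ with derivative $\bar V$.

## 4.3 The generalized Hessian

**Proposition 4.3.1.** Let Assumption 4.1.1 hold and let the centre be of type (I) or (II).

i) Almost surely $\bar V\succ0$, and $\mathbb E\operatorname{tr}\bar V^{-1}\le C(n^2+nm\phi)$.

ii) Let $\delta\in(0,1)$, $\ell=\log(\Lambda n\phi/\delta)$ and $\kappa=Cn^3\phi\ell/\delta$. With probability at least $1-\delta$,

$$\|z-\bar z\|^2\le\kappa\,(E(z)-E(\bar z))\qquad\text{whenever }E(z)\le E(0).$$

*Proof.* Write $\Delta(d)=E(\bar z+d)-E(\bar z)$. The components of $d$ are denoted by $d_i$ for $i\le n$ and by $d_a$ for the constraints. Expanding the objective of (2.2) at $(\bar X,\bar y)$ and using (4.3) gives, for all $X\succeq0$ and $y$,

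$$\Delta(d)\ge\langle d,\mathcal AX-(\mathbf 1,b+y)\rangle-Q(X,y),\tag{4.5}$$

where

$$Q(X,y)=\frac\alpha2\|X-\bar X\|^2+\langle\bar S,X\rangle+\frac\tau2\|y-\bar y\|^2+\sum_a[\pi_a(y_a)-\bar\xi_ay_a].$$

All terms of $Q$ are nonnegative. We insert two families of test points.

*The prescribed entries.* Let $\mathbf e_a$ be a unit coordinate vector, and let $(X^t,y^t)$ solve (4.1) with $b$ replaced by $b+t\mathbf e_a$. Put

$$\psi_a(t)=v(b+t\mathbf e_a)-v(b)+\bar\xi_at .$$

By (4.2),

$$\psi_a(t)=\sum_p\frac{q_p}2(x^t_p-\bar x_p)^2+\langle\bar S,X^t\rangle+\sum_{a'}[\pi_{a'}(y^t_{a'})-\bar\xi_{a'}y^t_{a'}].$$

Hence $Q(X^t,y^t)\le C(\psi_a(t)+t^2)$, and (4.5) gives

$$\Delta(d)\ge td_a-C(\psi_a(t)+t^2)\qquad\text{for all }t.\tag{4.6}$$

*The diagonal.* Take $y=\bar y$ and $X=D\bar XD$, where $D$ is the identity matrix with its $i$th diagonal entry replaced by $1+s$, $|s|\le1$. Then $\|X-\bar X\|^2\le Cns^2$. By $\bar S\bar X=0$ and Lemma 4.1.1, $\langle\bar S,X\rangle=s^2\bar S_{ii}\le Cns^2$.

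Write $a\sim i$ if the pair $p(a)$ contains $i$. Giving $s$ the sign of $d_i$, we obtain from (4.5)

$$\Delta(d)\ge|s|\Big(|d_i|-\sum_{a\sim i}|d_a|\Big)-Cns^2 .$$

Optimize over $|s|\le1$. Since at most $2n$ constraints meet $i$, the result is

$$d_i^2\le C\Big(n\Delta(d)+\Delta(d)^2+n\sum_{a\sim i}d_a^2\Big).\tag{4.7}$$

i) Condition on all data except $b_a$. As a function of $b_a$, the value $v$ is convex with slopes in $-I_a$. Its second derivative is thus a measure $\mathfrak m$ of mass at most $2\rho$. The limit $K_a=\lim_{t\to0}2\psi_a(t)/t^2$ exists almost surely and is the density of the absolutely continuous part of $\mathfrak m$. Hence $\mathbb EK_a\le\rho\phi$.

In (4.6) and (4.7), replace $(d,t)$ by $(sd,st)$, divide by $s^2$ and let $s\downarrow0$. Then optimize over $t$. This gives

$$d_a^2\le C(1+K_a)\langle d,\bar Vd\rangle,\qquad d_i^2\le Cn\Big(1+\sum_{a\sim i}(1+K_a)\Big)\langle d,\bar Vd\rangle .$$

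So $\bar V\succ0$. A diagonal entry of $\bar V^{-1}$ is the maximum of the squared corresponding coordinate over $\langle d,\bar Vd\rangle\le1$. Therefore

$$\operatorname{tr}\bar V^{-1}\le Cn^2+Cn\sum_a(1+K_a),$$

and i) follows on taking expectations.

ii) The number $K_a^*=\sup_{t\ne0}2\psi_a(t)/t^2$ is at most the uncentred Hardy–Littlewood maximal function of $\mathfrak m$ at $b_a$. On the line, this function exceeds $s$ on a set of measure at most $2\mathfrak m(\mathbb R)/s$. Thus $\Pr[K_a^*>s]\le2\rho\phi/s$. For $s\ge1$,

$$\Pr\Big[\sum_aK_a^*>s\Big]\le\frac1s\sum_a\mathbb E\min\{K_a^*,s\}\le\frac{m(1+2\rho\phi\log s)}s .$$

This is at most $\delta$ for $s=Cn^2\phi\ell/\delta$.

By (4.6), $d_a^2\le C(1+K_a^*)\Delta(d)$ for all $d$. Also $E(0)-E(\bar z)\le Cn^2$, since $g\ge-Cn^2$ everywhere and $g(\hat X,\hat y)\le Cn^2$. Summing these bounds and (4.7) gives, for $E(\bar z+d)\le E(0)$,

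$$\|d\|^2\le C\Big(n^3+n\sum_aK_a^*\Big)\Delta(d).\qquad\square$$

## 4.4 Convergence analysis

We can now state the main theorem.

**Theorem 4.4.1.** Let Assumption 4.1.1 hold and let the centre be deterministic. Let $\delta\in(0,1)$ and $\ell=\log(\Lambda n\phi/\delta)$. With probability at least $1-\delta$, constraint nondegeneracy holds, and Theorem 3.2.1 applies with a radius

$$R\ge\delta^4/(Cn^{10}\phi^3).$$

On this event the following hold for all $\varepsilon\in(0,1/4)$.

i) From any $z^0$, Algorithm N achieves $\|z^k-\bar z\|\le\varepsilon$ within

$$C(n^3+\|z^0\|^2)\,n^{52}\phi^{16}\delta^{-20}+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

iterations.

ii) From a point within distance $R$ of $\bar z$, it needs at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations. With unpreconditioned CG started at zero, the total number of CG iterations is at most

$$C\sqrt{(n^2+nm\phi)/\delta}\,\big(\sqrt{\log(1/\varepsilon)}+\ell\big).$$

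iii) Nesterov's accelerated gradient method, started at $0$ and restarted every $\lceil2\sqrt{L\kappa}\,\rceil$ steps with $\kappa=Cn^3\phi\ell/\delta$, finds such a point within $C\sqrt{n^3\phi/\delta}\;\ell^{3/2}$ gradient evaluations.

*Proof.* Apply Propositions 4.2.1 and 4.3.1(ii), and Markov's inequality for Proposition 4.3.1(i), each with failure probability $\delta/3$. We may then take

$$T=C(n^2+nm\phi)/\delta\le Cn^3\phi/\delta,\qquad\gamma=\delta^2/(Cn^4\phi).\tag{4.8}$$

Lemma 4.1.1 gives $\Delta_0\le L\|z^0-\bar z\|^2/2\le C(n^3+\|z^0\|^2)$. The bound on $R$ and items i) and ii) now follow from Theorem 3.2.1.

After $j$ steps from a point $z$, the accelerated method has objective gap at most $2L\|z-\bar z\|^2/(j+1)^2$ [19, 5]. By Proposition 4.3.1(ii), each restart cycle therefore halves the gap, and its endpoint stays in $\{E\le E(0)\}$. The initial gap is at most $Cn^2$. After $c\ell$ cycles it is at most $R^2/\kappa$, which implies $\|z-\bar z\|\le R$. □

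A gradient evaluation costs one spectral decomposition. With $U=\Omega(Z)$, a CG iteration costs four matrix products. Count each as $O(n^3)$ operations, and fix $\Lambda$, $\phi$ and $\delta$. Items ii) and iii) then solve the inner problem in $\tilde O(n^{4.5})(1+\sqrt{\log(1/\varepsilon)}\,)$ operations with $O(n^2)$ memory. When $m$ has order $n^2$, a single dense Cholesky factorization of the Newton matrix already takes order $n^6$ operations.

# Chapter 5. The Majorization Method

## 5.1 Introduction

After the first outer iteration, the centres depend on the random data, so Theorem 4.4.1 does not apply to them directly. We handle this by using centres of type (II) and solving the inner problems to explicit tolerances. Put

$$\vartheta=1-\frac{\min_{i\ne j}H_{ij}^2}{2(\alpha+\tau)},\qquad\varepsilon_k=\tfrac12\vartheta^{2k}.$$

**Algorithm M (Inexact Majorization Method).**

**Step 0.** Choose any $X^0\in\mathcal C$, possibly depending on the data. Set $z^0=0$ and $k=0$.

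**Step 1.** Let $E_k$ be the dual function with centre $X^k$. Run Algorithm N from $z^k$ until a point $z^{k+1}$ satisfies $\|\nabla E_k(z^{k+1})\|\le\varepsilon_k$.

**Step 2.** Put $X^{k+1}=D^{-1}X(z^{k+1})D^{-1}$, where $D$ is the positive diagonal matrix that makes $\operatorname{diag}X^{k+1}=\mathbf 1$. Increase $k$ and return to Step 1.

## 5.2 Convergence analysis

**Theorem 5.2.1.** Let Assumption 4.1.1 hold, let $\delta\in(0,1)$, and put $\ell=\log(\Lambda n\phi/\delta)$. Then $\|X^k-X^*\|\le Cn\vartheta^k$ for all $k$. With probability at least $1-\delta$, there is $k_1\le C\ell$ such that:

i) the first $k_1$ outer iterations use at most $(\Lambda n\phi/\delta)^c$ iterations of Algorithm N in total;

ii) every later inner problem is nondegenerate, and is started inside its region of quadratic convergence;

iii) every later outer iteration uses at most two iterations of Algorithm N.

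On this event, (1.1) is solved to accuracy $\varepsilon\in(0,1)$ with at most $(\Lambda n\phi/\delta)^c+C\log(n/\varepsilon)$ Newton-CG iterations.

*Proof.* Let $\mathcal T(\hat X)$ be the exact solution of (2.1), and put $\|X\|_*^2=\alpha\|X\|^2+\tau\|\mathcal Bx\|^2$. The map $\mathcal T$ is a proximal gradient step in this norm, with fixed point $X^*$. The gradient step multiplies entry $p$ of the difference of two centres by

$$1-\frac{H_p^2}{\alpha+\tau m_p/2}\in[0,2\vartheta-1].$$

Proximal maps are nonexpansive, so $\mathcal T$ is a contraction with factor $2\vartheta-1$.

Let $\bar z^k$ minimize $E_k$. The firm nonexpansiveness of $\Pi$ and Lemma 4.1.1 give

$$\alpha\|X(z^{k+1})-\mathcal T(X^k)\|^2\le\langle\nabla E_k(z^{k+1}),z^{k+1}-\bar z^k\rangle\le Cn^{3/2}\varepsilon_k .$$

Step 2 changes each entry by at most $C\varepsilon_k$. Hence

$$\|X^{k+1}-X^*\|_*\le(2\vartheta-1)\|X^k-X^*\|_*+Cn\vartheta^k .$$

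Since $1-\vartheta\ge1/C$, the first assertion follows.

Let $E_*$ be the dual function with centre $X^*$, and let $z^*$ be its minimizer. With probability $1-\delta$, Propositions 4.2.1 and 4.3.1 provide the values (4.8) for $E_*$, with the strict gaps of Proposition 4.2.1. Let $R$ be the associated radius. Define $k_1$ as the first $k$ with $\vartheta^k\le(\delta/(\Lambda n\phi))^{c_1}$, where $c_1$ is a sufficiently large constant. Then $k_1\le C\ell$.

For $k<k_1$, the tolerance $\varepsilon_k$ is bounded below by an inverse polynomial in $\Lambda n\phi/\delta$. The initial gap of each inner problem is at most $Cn^3$ by Lemma 4.1.1. Lemma 3.2.1 now proves i).

Let $k\ge k_1$. Moving the centre by a distance $s$ changes $Z(z)$, $\zeta(z)$ and $\nabla E(z)$ by at most $Cs$, uniformly in $z$. Thus $\|\nabla E_*(\bar z^k)\|\le Cn\vartheta^k$, and (3.3) gives $\|\bar z^k-z^*\|\le CTn\vartheta^k$.

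The values of $Z$ and $\zeta$ at the solution of the $k$th inner problem are therefore within $CTn\vartheta^k$ of those for $E_*$. By the choice of $c_1$, their gaps are at least $\gamma/2$. The proof of Lemma 3.2.2(ii) uses only the closeness of $Z$ and $\zeta$, so it shows that the matrix $\bar V$ for $E_k$ dominates one quarter of that for $E_*$. Theorem 3.2.1 thus applies to $E_k$ with $4T$, $\gamma/2$ and radius $R/32$.

Finally,

$$\|\nabla E_k(z^k)\|\le\varepsilon_{k-1}+C\|X^k-X^{k-1}\|\le Cn\vartheta^k .$$

By (3.3), $\|z^k-\bar z^k\|\le CTn\vartheta^k\le R/32$, which proves ii). After two Newton steps the gradient has norm at most $C(Tn)^4R^{-3}\vartheta^{4k}$. This is at most $\varepsilon_k$ by the choice of $c_1$, which proves iii). □

# Chapter 6. Conclusions

We have turned the asymptotic convergence theorem of [9] into global bounds on the Newton iterations, together with a bound on the CG work in the quadratic phase. For randomly perturbed data with positive weights, constraint nondegeneracy no longer has to be assumed, and the quadratic phase begins after polynomially many steps with high probability. The analysis keeps the unit diagonal exact and allows any constraint pattern and infeasible prescribed values.

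The results have limits. They give no quadratic rate for a fixed degenerate instance. The perturbation of the prescribed values cannot simply be omitted: for $n=2$, $e_{12}=1$ and large $\rho$, the inner problem centred at the solution is degenerate for every $G_{12}\in[-1,1]$. The CG bounds assume exact arithmetic, and we report no numerical experiments.

The exponents in Theorem 4.4.1(i) are large. It remains open whether the unchanged method attains the much smaller entry time of the warm start, and whether the dependence on $\rho$ can be made logarithmic.

# Bibliography

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming, 77 (1997) 111–128.

[2] I. Anagnostides and T. Sandholm, *Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis*, arXiv:2410.21636.

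[3] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numerische Mathematik, 48 (1986) 499–523.

[4] C. Bao, C. Ding, F. Feng and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362.

[5] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, 2 (2009) 183–202.

[6] B. Beckermann and A.B.J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM Journal on Numerical Analysis, 39 (2001) 300–329.

[7] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing, 35 (2006) 855–881.

[8] J. Bolte, A. Daniilidis and A.S. Lewis, *Generic identifiability and second-order sufficiency in tame convex optimization*, arXiv:0901.3117.

[9] X. Chen, *A Penalty Method for Correlation Matrix Problems with Prescribed Constraints*, M.Sc. thesis, National University of Singapore, 2011.

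[10] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282.

[11] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376.

[12] C. Ding, F. Feng and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551.

[13] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[14] F. Feng, C. Ding and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

[15] Y. Gao and D.F. Sun, *Calibrating least squares semidefinite programming with equality and inequality constraints*, SIAM Journal on Matrix Analysis and Applications, 31 (2009) 1432–1457.

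[16] N.J. Higham, *Computing the nearest correlation matrix: a problem from finance*, IMA Journal of Numerical Analysis, 22 (2002) 329–343.

[17] J. Hu, T. Tian, S. Pan and Z. Wen, *On the local convergence of the semismooth Newton method for composite optimization*, arXiv:2211.01127.

[18] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.

[19] Y. Nesterov, *A method of solving a convex programming problem with convergence rate O(1/k²)*, Soviet Mathematics Doklady, 27 (1983) 372–376.

[20] H.D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra and its Applications, 430 (2009) 1151–1164.

[21] H.D. Qi and D.F. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM Journal on Matrix Analysis and Applications, 28 (2006) 360–385.

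[22] H.D. Qi and D.F. Sun, *Correlation stress testing for value-at-risk: an unconstrained convex optimization approach*, Computational Optimization and Applications, 45 (2010) 427–462.

[23] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, 58 (1993) 353–367.

[24] D.A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, Journal of the ACM, 51 (2004) 385–463.

[25] D.F. Sun and J. Sun, *Semismooth matrix-valued functions*, Mathematics of Operations Research, 27 (2002) 150–169.

[26] F. Wegner, *Bounds on the density of states in disordered systems*, Zeitschrift für Physik B, 44 (1981) 9–15.

[27] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, arXiv:2501.00728.

[28] *Semidefinite programming is almost always polynomial time*, preprint, arXiv:2612.27844.

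**Keywords:** nearest correlation matrix, semismooth Newton method, conjugate gradients, constraint nondegeneracy, smoothed analysis
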